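\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}

\title{Mixed-frequency IV regression without high-frequency data: the minimax exponent under fat-tailed shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
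\maketitle

\begin{abstract}
We determine how accurately a daily instrument can recover the intraday slope of a mixed-frequency IV regression, when the instrument is a noisy daily average and a L\'evy shock moves both the instrument and the regressor. The responses to the shock are linear, smooth and short-lived. The response of the instrument is nonnegative, both variables react on impact, and the instrument noise and the structural error have all moments. If the jumps have tail index $\tau>2$ and the slope has H\"older smoothness $\gamma\geq1$, the minimax mean integrated squared error from $T$ weakly dependent days is $T^{-2\gamma/(2\gamma+\tau+1)+o(1)}$. The lower bound holds even if the first stage is known and the regressor is recorded continuously. The upper bound is attained with an unknown first stage from three numbers per day: the outcome, the instrument and the average of the regressor. Intraday data therefore do not improve the exponent. If the jumps have all moments and the instrument is measured with Gaussian error, no polynomial rate is attainable uniformly over the slopes.
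\end{abstract}

\noindent{\footnotesize\textbf{Keywords}: mixed-frequency data, instrumental variables, temporal aggregation, ill-posed inverse problems, minimax rates, fat tails.\\
\textbf{JEL Classifications}: C14, C22, C26}

\section{Introduction}
Prices move within the day, while the variables that can serve as instruments for them are often reported once a day. \citet{babii} showed that this mismatch need not prevent identification. Mean independence turns a daily instrument into a continuum of moment conditions, and under a completeness assumption these pin down an entire intraday slope function. He also obtained polynomial convergence rates for a Tikhonov estimator, under a source condition that ties the slope to an unknown integral operator and with a sufficiently fine intraday record of the regressor.

Two questions remain for anyone who would use the method. Which feature of a daily instrument makes it informative about the time of day? And how much of the accuracy is owed to the high-frequency record of the regressor?

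This paper answers both questions for first stages described by continuous-time impulse responses. The instrument is a noisy daily average of a variable that responds positively to a L\'evy shock. The regressor reacts to the same shock on impact. Both responses are smooth and decay exponentially, and the instrument noise and the structural error have all moments. Let $\gamma\geq1$ be the smoothness of the slope and $\tau>2$ the tail index of the jumps. For weakly dependent data, we show that the minimax mean integrated squared error is
\begin{equation}\label{eq:rate}
T^{-\frac{2\gamma}{2\gamma+\tau+1}+o(1)}.
\end{equation}

The answer to the first question is thus the tail. Eq.~\ref{eq:rate} is the rate of an inverse problem whose degree of ill-posedness is $\tau/2$. The reason is that noisy daily averages date a shock of size $x$ to within about $1/x$ of a day, so a resolution of $1/k$ must come from shocks larger than $k$. If the jumps have all moments and the instrument noise is Gaussian, no instrument function and no regularization scheme gives a polynomial rate over a H\"older ball.

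The answer to the second question is that the high-frequency record contributes nothing to the exponent. Our lower bound gives the econometrician the continuous path of the regressor and the true first stage. Our estimator matches its exponent without knowing the first stage and without a single intraday observation. It recovers the time of day from the joint distribution of the daily series.

\paragraph{Contribution and related literature.} Three lines of work are relevant. The first is the theory of rates in ill-posed IV models. See \citet{hh}, \citet{cr} and \citet{meunier} for the nonparametric model, \citet{fvb} and \citet{johannes} for functional regressors with functional instruments, and \citet{fs} for optimal weighting. In these papers, as in \citet{babii}, the ill-posedness enters through a link or source assumption, and the regressor is observed. We derive the degree of ill-posedness from the distribution of the shocks, and we attain the resulting exponent without observing the functional regressor.

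The second is temporal aggregation. \citet{sims} and \citet{geweke} describe how discrete regressions distort a continuous lag distribution, and \citet{hs} study aliasing. Some parametric high-frequency dynamics can nevertheless be identified, as shown by \citet{gong} and \citet{tank} for non-Gaussian vector autoregressions and by \citet{mlikota} for univariate autoregressions. For L\'evy-driven moving averages, \citet{bfk} estimate the kernel from high-frequency samples, and \citet{bpw} estimate the L\'evy measure from low-frequency samples for a given kernel. We know of no earlier minimax comparison of low-frequency and continuous records for a nonparametric lag distribution with an endogenous regressor.

Lastly, we borrow several ideas. Extremes of a fat-tailed moving average trace out its kernel \citep{fasen}, and \citet{dn} use fat tails to identify dynamic effects in discrete time. \citet{rup} reconstructs a periodic signal from the distribution of short sample sequences taken at random offsets. Our bias correction is a form of the simulation-extrapolation of \citet{cs}, and is related to the convolution-power corrections of \citet{duval}. The lower bound adapts the device of \citet{cr}, in which the structural error hides the variation that the instrument does not explain.

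Section~\ref{sec:model} sets out the model and the identification argument. Section~\ref{sec:est} defines the estimator and states the two bounds. Section~\ref{sec:concl} concludes, and the appendix contains the proofs.

\section{Mixed-frequency IV regression}\label{sec:model}
\subsection{The model}
Time is measured in days. Let $\N$ be a Poisson measure on $\R\times(\R\setminus\{0\})$ with intensity $\dx s\,\nu(\dx x)$, where $\int x^2\nu(\dx x)<\infty$, and let $\tilde\N$ be its compensated version. The shock is the L\'evy process $\dx L(s)=\int x\,\tilde\N(\dx s,\dx x)$. The outcome, the regressor and the instrument satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
Y_t&=\int_0^1\beta(u)Z(t-u)\dx u+Q_t+U_t,\qquad \E[U_t|\mathcal W]=0, && t\in\Z,\\
Z(t)&=\int h(t-s)\dx L(s)+V(t), && t\in\R,\\
W_t&=\int g(t-s)\dx L(s)+\eta_t,\qquad g(u)=\Theta(u)-\Theta(u-1), && t\in\Z.
\end{aligned}
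\end{equation}
Here $\mathcal W=\sigma(W_t:t\in\Z)$, and $(\eta,V,Q)$ is independent of $L$. The form of $g$ says that $W_t$ is, up to noise, the daily average of a variable with cumulative impulse response $\Theta$. We call $(\nu,\Theta,h)$, together with the law of $(\eta,V)$, the \emph{first stage}. The daily average of the regressor is $\bar Z_t=\int_0^1Z(t-u)\dx u$.

With $Q=0$, the first line is the regression of \citet{babii}, with the leads and lags of $W_t$ as instruments. The term $Q_t$ can absorb an intercept or omitted variables. The processes $\eta$, $V$ and $Q$ may be non-Gaussian and mutually dependent, and $V$ may have an intraday pattern.

\begin{example}[Spot markets]\label{ex:ou}
Let $Y_t$ be a daily quantity and $Z$ a spot price. The instrument is the daily average of a mean-reverting market shifter, measured with error. If the shifter and the price revert at rates $\lambda,\mu>0$, then $\Theta(u)=1-e^{-\lambda u}$ and $h(u)=h_0e^{-\mu u}$ for $u\geq0$, with $h_0\neq0$. Our estimator does not use these functional forms.
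\end{example}

The assumptions involve $\gamma\geq1$, $\tau>2$ and a sequence of finite constants $\mathbf C=(C_0,C_1,\dots)$. H\"older spaces $C^\gamma$ are defined in the appendix.

\begin{assumption}\label{as:resp}
(i) $\|\beta\|_{C^\gamma[0,1]}\leq C_0$. (ii) $\Theta$ is continuous and nondecreasing, $\Theta=h=0$ on $(-\infty,0)$, and $|1-\Theta(u)|+|h(u)|\leq C_0e^{-u/C_0}$ for $u\geq0$. (iii) The $C^{\gamma+1}[0,2]$ norms of $\Theta$ and $h$ are at most $C_0$, $\Theta'\geq1/C_0$ on $[0,2]$, and $|h(0)|\geq1/C_0$.
\end{assumption}
The condition $\Theta(\infty)=1$ only fixes the scale of $L$.

\begin{assumption}\label{as:data}
(i) $\int x^2\nu(\dx x)\leq C_0$, the $L_{2+1/C_0}$ norms of $V(t)$ and $Q_t$ are at most $C_0$, and $\E|U_t|^p+\E|\eta_t|^p\leq C_p$ for all $t$ and all integers $p\geq1$. (ii) The sequence $(Y_t,\bar Z_t,W_t)$ is strictly stationary. For each $n\geq1$, the blocks $\Xi_i=(Y_t,\bar Z_t,W_t)_{|t-4ni|\leq n}$, $i\geq1$, can be coupled with mutually independent copies $\Xi_i^*$ so that $\E|\Xi_i-\Xi_i^*|\leq C_0e^{-n/C_0}$.
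\end{assumption}
Part (ii) is a weak dependence condition. It holds for stationary geometrically absolutely regular data, by Berbee's coupling. It also holds for stationary functions of i.i.d.\ innovations whose dependence on distant innovations decays exponentially in $L_1$.

\begin{assumption}\label{as:tail}
$C_p^{-1}y^{-\tau-1/p}\leq\nu(|x|>y)\leq C_py^{-\tau+1/p}$ for all $y\geq1$ and all integers $p\geq1$.
\end{assumption}
This holds for some $\mathbf C$ exactly when $\log\nu(|x|>y)/\log y\to-\tau$, in which case we say that $\nu$ has \emph{tail index} $\tau$. Regularly varying tails are covered. Let $\mathcal P=\mathcal P(\gamma,\tau,\mathbf C)$ be the class of structures that satisfy Eq.~\ref{eq:model} and the three assumptions.

\subsection{Identification}
Theorem~\ref{thm:upper} below implies that the law of $(Y_t,\bar Z_t,W_t)_{t\in\Z}$ identifies $\beta$ in $\mathcal P$. This subsection gives the informal reason and introduces notation.

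The impulse responses of $Y$ and $\bar Z$ are
\[
f_Y(u)=\int_0^1\beta(v)h(u-v)\dx v,\qquad f_{\bar Z}(u)=\int_0^1h(u-v)\dx v.
\]
On $[0,1]$ they satisfy
\begin{equation}\label{eq:volterra}
f_{\bar Z}'(u)=h(u),\qquad f_Y'(u)=h(0)\beta(u)+\int_0^uh'(u-v)\beta(v)\dx v,
\end{equation}
so they determine $\beta$. For a long window $n$, put
\[
S_t=\sum_{i=-n}^nW_{t+i},\qquad D_t=\sum_{i=-n}^0W_{t+i}.
\]
A shock of size $x$ at time $t-u$, $u\in[0,1]$, adds approximately $x\,(f_X(u),1,\Theta(u))$ to $(X_t,S_t,D_t)$, for $X\in\{Y,\bar Z\}$. When $|S_t|$ is large, a single shock dominates. The ratio $D_t/S_t\approx\Theta(u)$ then acts as a clock, although its dial is unknown. Since shocks arrive uniformly in time, the density of the readings reveals the dial. Extreme windows thus reveal the three functions
\begin{equation}\label{eq:reduced}
q=(\Theta^{-1})',\qquad F_Y=f_Y\circ\Theta^{-1},\qquad F_{\bar Z}=f_{\bar Z}\circ\Theta^{-1}\qquad\text{on }[0,\Theta(1)],
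\end{equation}
and through them $\Theta$, $h$ and $\beta$ on $[0,1]$.

The difficulty is that the other shocks and the noise blur each reading. Raising the threshold until this bias disappears would leave too few windows. However, what remains of a Poisson measure after one point is singled out has the law of the whole measure. The blur therefore has the same law as $(S_t,D_t)$ itself, and we can increase it by adding together distant windows. We compute moments for sums of $1,2,\dots,J$ windows and extrapolate back to no blur.

\section{Estimation from extreme windows}\label{sec:est}
\subsection{Estimator}
The data are $(Y_t,\bar Z_t,W_t)_{t=1}^T$. Fix a small $\epsilon>0$ and set
\[
n=\lceil\log^2T\rceil,\quad k=\big\lceil T^{\frac1{2\gamma+\tau+1}}\big\rceil,\quad K=k^{1+\epsilon},\quad J=\Big\lceil\frac{3(2\gamma+\tau+1)}{\epsilon}\Big\rceil,\quad M=\Big\lfloor\frac{T-n}{4nJ}\Big\rfloor.
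\]
Split the dates $4n,8n,\dots,4nJM$ into $M$ consecutive groups of $J$. For a series $X$, let $X_i^{(j)}$ be its sum over the first $j$ dates of group $i$.

Let $\chi:\R\to[0,1]$ be smooth, equal to zero on $[-1/2,1/2]$ and equal to one outside $[-1,1]$. For a function $\rho$, define the instrument function
\[
\phi_\rho(w_1,w_2)=w_1^{-1}\chi(w_1/K)\,\rho(w_2/w_1),
\]
which is zero for $|w_1|\leq K/2$, and the extrapolated moment
\begin{equation}\label{eq:moment}
\hat m_X(\rho)=\frac1M\sum_{i=1}^M\sum_{j=1}^J\frac{(-1)^{j-1}}{j}\binom Jj X_i^{(j)}\phi_\rho\big(S_i^{(j)},D_i^{(j)}\big).
\end{equation}
Vector-valued and matrix-valued $\rho$ are treated entrywise.

We estimate the functions in Eq.~\ref{eq:reduced} by polynomials on the bins $I_l=[(l-1)/k,l/k]$, $l=1,\dots,k$. Let $\omega\geq0$ be a nonzero smooth function with compact support in $(0,1)$. Put $\bp(z)=(1,z,\dots,z^{\lceil\gamma\rceil})^\top$ and $\Gamma=\int\omega\bp\bp^\top$, and write $\omega_l(\theta)=\omega(k\theta-l+1)$ and $\bp_l(\theta)=\bp(k\theta-l+1)$. Define
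\[
\hat q_l=\frac{k\,\bp_l^\top\Gamma^{-1}\hat m_S(\omega_l\bp_l)}{\hat m_W(1)},\qquad
\hat F_{X,l}=\bp_l^\top\big[\hat m_S(\omega_l\bp_l\bp_l^\top)\big]^{-1}\hat m_X(\omega_l\bp_l),\quad X\in\{Y,\bar Z\}.
\]
Any expression that is undefined is set to zero.

The last step is minimum distance. Let $\mathcal B$ be the set of triples $(\tilde\Theta,\tilde h,\tilde\beta)$ on $[0,1]$ whose norms in $C^{\gamma+1}$, $C^{\gamma+1}$ and $C^\gamma$ are at most $C_0$, and which satisfy $\tilde\Theta(0)=0$, $\tilde\Theta(1)\leq1$ and $\tilde\Theta'\geq1/C_0$. Each triple defines $\tilde q$ and $\tilde F_X$ by Eq.~\ref{eq:reduced}. The estimator $\hat\beta$ is the last component of a minimizer over $\mathcal B$ of\footnote{The set $\mathcal B$ is compact in $C^1\times C^1\times C^0$, with the usual norms of continuously differentiable and continuous functions, and the criterion is lower semicontinuous. Hence a measurable minimizer exists.}
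\[
\mathcal Q(\tilde\Theta,\tilde h,\tilde\beta)=\sum_{1\leq l<k\tilde\Theta(1)}\int_{I_l}\Big\{(\hat q_l-\tilde q)^2+(\hat F_{Y,l}'-\tilde F_Y')^2+(\hat F_{\bar Z,l}'-\tilde F_{\bar Z}')^2\Big\}.
\]
The estimator uses $\gamma$, $\tau$ and $C_0$, and no other information about the structure.

\subsection{Statistical properties}
Throughout, $\|\cdot\|$ is the $L_2$ norm with respect to Lebesgue measure.

\begin{theorem}\label{thm:upper}
Let $\gamma\geq1$ and $\tau>2$. There is $\kappa=\kappa(\gamma,\tau)$ such that, for every sufficiently small $\epsilon>0$, the estimator based on $(Y_t,\bar Z_t,W_t)_{t=1}^T$ satisfies
\[
\sup_{\mathcal P(\gamma,\tau,\mathbf C)}\E\|\hat\beta-\beta\|^2\leq C\,T^{-\frac{2\gamma}{2\gamma+\tau+1}+\kappa\epsilon},
\]
where $C$ does not depend on $T$.
\end{theorem}

Up to small powers of $k$, the proof bounds the error by $k^{-2\gamma}+k^{\tau+1}/T$. A bin contains about $Tk^{-\tau-1}$ extreme windows. This gives variance $k^{\tau+1}/T$ for the density $q$. In each such window the ratio $X/S$ is observed with an error of order $1/k$, so the derivative $F_X'$ has the same variance. Learning the clock is therefore no harder than the regression that would remain if the clock were known.

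\subsection{Continuous records}
We now give the econometrician the entire path of the regressor, which is the limit of any infill scheme. The lower bound holds separately for every first stage of the following kind.

\begin{definition}
A first stage is \emph{regular} if $V=0$, the $\eta_t$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$, and $(\Theta,h)$ satisfies Assumption~\ref{as:resp} (ii)--(iii) for some $C_0$. In addition, $\Theta$ and $h$ are infinitely differentiable on $[0,\infty)$, and for some $\lambda>0$ each of their derivatives is $O(e^{-\lambda u})$.
\end{definition}
The responses in Example~\ref{ex:ou} qualify. For a given regular first stage, let $\mathcal P_0(\gamma,\mathbf C)$ be the class of structures that have this first stage, have $Q=0$, and satisfy Assumptions~\ref{as:resp} and \ref{as:data}. Define
\[
\mathcal R_T^{\rm cont}=\inf_{\check\beta}\sup_{\mathcal P_0(\gamma,\mathbf C)}\E\|\check\beta-\beta\|^2,
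\]
where $\check\beta$ may depend on $(Y_t)_{t=1}^T$, $(Z(t))_{t\in\R}$, $(W_t)_{t\in\Z}$ and the first stage.

\begin{theorem}\label{thm:lower}
Fix $\gamma\geq1$ and a regular first stage. Let the constants $\mathbf C$ be large enough, depending only on these. For every $r\geq2$ with $\int|x|^r\nu(\dx x)<\infty$, there is $c>0$ such that
\[
\mathcal R_T^{\rm cont}\geq c\,T^{-\frac{2\gamma}{2\gamma+r+1}}\qquad\text{for all }T\geq1.
\]
In particular, if this moment is finite for every $r\geq2$, then $T^\delta\mathcal R_T^{\rm cont}\to\infty$ for every $\delta>0$.
\end{theorem}

The last statement covers bounded, normal and exponentially tempered jumps. It does not contradict the polynomial rates of \citet{babii}, because his source condition is relative to the operator. It shows that for these first stages such rates cannot hold uniformly over a H\"older ball, however large $\gamma$ is.

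Let $\mathcal R_T^{\rm daily}$ be the minimax risk over $\mathcal P(\gamma,\tau,\mathbf C)$ for estimators based on $(Y_t,\bar Z_t,W_t)_{t=1}^T$.

\begin{corollary}\label{cor}
Fix $\gamma\geq1$ and a regular first stage with tail index $\tau\in(2,\infty)$. For all large enough $\mathbf C$,
\[
\lim_{T\to\infty}\frac{\log\mathcal R_T^{\rm cont}}{\log T}=\lim_{T\to\infty}\frac{\log\mathcal R_T^{\rm daily}}{\log T}=-\frac{2\gamma}{2\gamma+\tau+1}.
\]
\end{corollary}
Indeed, $\mathcal P_0\subset\mathcal P$ for large $\mathbf C$, so $\mathcal R_T^{\rm cont}\leq\mathcal R_T^{\rm daily}$. It remains to let $\epsilon\downarrow0$ in Theorem~\ref{thm:upper} and $r\uparrow\tau$ in Theorem~\ref{thm:lower}. The same exponent then holds when any number of intraday observations of $Z$ is added to the daily data.

The usual exponent for ill-posedness of degree $a$ is $2\gamma/(2\gamma+2a+1)$, so here $a=\tau/2$. One unit of $a$ reflects the differentiation in Eq.~\ref{eq:volterra}. The remaining $\tau/2-1$ can be read as the cost of observing the instrument daily. For example, $\gamma=2$ and $\tau=3$ give the rate $T^{-1/2+o(1)}$.

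\section{Conclusions}\label{sec:concl}
In the model studied here, the tail index of the shock behind a daily instrument determines the best exponent for estimating an intraday slope. Fat tails give polynomial rates, and daily averages suffice to attain the exponent. Thin tails and Gaussian instrument noise rule out polynomial rates even with a continuous record.

The results have limits. The estimator needs time-invariant responses and a constant arrival rate for the fat-tailed shock, which the estimator of \citet{babii} does not. The lower bound concerns the exogeneity condition $\E[U_t|\mathcal W]=0$, and stronger conditions may make intraday data more valuable. We determine the exponent but not the factor $T^{o(1)}$, and we take $\gamma$ and $\tau$ as known. The extrapolation weights grow quickly with $J$, and we make no claim about finite-sample performance.

\newpage
\setcounter{section}{0}
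\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}
\begin{center}{\LARGE\textbf{APPENDIX}}\end{center}

\section{Proofs}
\paragraph{Notation:} A function is in $C^\gamma$ if it has $\lceil\gamma\rceil-1$ bounded derivatives and the last is H\"older of order $\gamma-\lceil\gamma\rceil+1$. Its norm is the largest of the sup norms and the H\"older constant. We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable, $\|\cdot\|_\infty$ for the sup norm of a function, and $*$ for convolution. The letters $C,c$ denote positive constants that do not depend on $T$ or on the structure in the class.

We use two standard facts about a Poisson measure $\N$ with intensity $\mu$. The first is the Mecke formula \citep[Theorem 4.1]{lp}: for nonnegative or integrable $a$,
\begin{equation}\label{eq:mecke}
\E\int a(y,\N)\N(\dx y)=\int\E\,a(y,\N+\delta_y)\mu(\dx y).
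\end{equation}
By $L_2$ approximation, it gives
\begin{equation}\label{eq:mecke2}
\E\Big[\Phi(\N)\int a\,\dx\tilde\N\Big]=\int a(y)\,\E[\Phi(\N+\delta_y)-\Phi(\N)]\mu(\dx y)
\end{equation}
whenever $\Phi$ is bounded, $a$ is deterministic, and both factors of the last integrand are in $L_2(\mu)$. The second is Kunita's inequality \citep[Theorem 4.4.23]{app}: for deterministic $a$ and $p\geq2$,
\begin{equation}\label{eq:kunita}
\E\Big|\int a\,\dx\tilde\N\Big|^p\leq C(p)\Big\{\Big(\int a^2\dx\mu\Big)^{p/2}+\int|a|^p\dx\mu\Big\}.
\end{equation}

Until the end of the proof of Theorem~\ref{thm:upper}, $T$ is large and $\epsilon$ is small. We write $a\preceq b$ if $a\leq Ck^{\kappa\epsilon}b$, where $\kappa$ depends only on $(\gamma,\tau)$ and $C$ may depend on $\epsilon$. Thus fixed powers of $n$ are $\preceq1$, and $1/M\preceq1/T$. By Assumption~\ref{as:tail}, the number $c_K=\int\chi(x/K)\nu(\dx x)$ satisfies $k^{-\tau}\preceq c_K\preceq k^{-\tau}$.

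The integral in Eq.~\ref{eq:volterra} equals $u\int_0^1h'(u-uv)\beta(uv)\dx v$. Hence $q$ and $F_X'$ are bounded in $C^\gamma[0,\Theta(1)]$, and $1/C_0\leq q\leq C_0$. The same holds uniformly over $\mathcal B$.

\paragraph{Two reductions.} Call $\rho$ \emph{admissible} if it is smooth, has support in $(0,\Theta(1))$, and satisfies $\|\rho^{(i)}\|_\infty=O(k^i)$ for each $i\geq0$. The entries of $\omega_l\bp_l\bp_l^\top$ are admissible, uniformly in $l<k\Theta(1)$. For admissible $\rho$ and for $\rho\equiv1$,
\begin{equation}\label{eq:deriv}
\|\nabla^i\phi_\rho\|_\infty=O\big(K^{-1}(k/K)^i\big)=O(k^{-\epsilon i}).
\end{equation}

First, replace the blocks in Eq.~\ref{eq:moment} by the independent copies of Assumption~\ref{as:data} (ii). We realize each copy as a function of an independent copy of the whole model. Second, in each copy replace $\Theta$ by $1$ and $h$ by $0$ on $(n/2,\infty)$, keeping $U$ unchanged. Denote the resulting statistic by $m_X^*(\rho)$.

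Each replacement changes the variables by $O(e^{-cn})$ in $L_1$. Moreover,
\[
|x\phi_\rho(w)-x'\phi_\rho(w')|\leq C|x-x'|+C|x|\min(1,|w-w'|).
\]
The Cauchy--Schwarz inequality gives $\E|\hat m_X(\rho)-m_X^*(\rho)|=O(e^{-cn})$. There is therefore an event $\Omega_0$, of probability $1-O(T^{-2})$, on which $\hat m_W(1)$ and all the moments for bins $l<k\Theta(1)$ are within $T^{-2}$ of their starred versions.

The next two lemmas concern the modified variables at date $0$. We index shocks by their age $u=-s$. For $X\in\{Y,\bar Z,W,S,D\}$, write
\[
X=X_L+e_X+U\one\{X=Y\},\qquad X_L=\iint xf_X(u)\tilde\N(\dx u,\dx x).
\]
Here $f_W=g$, $f_S(u)=\Theta(u+n)-\Theta(u-n-1)$ and $f_D(u)=\Theta(u)-\Theta(u-n-1)$. The $e_X$ are jointly independent of $L$ and have $L_{2+1/C_0}$ norms $O(n)$. Every $L_p$ norm of $e_S$ and $e_D$ is $O(n)$. The $f_X$ are bounded, are supported in an interval of length $O(n)$, and satisfy
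\begin{equation}\label{eq:regions}
\begin{cases}
f_D=0,\quad f_Y=f_{\bar Z}=f_W=0, & u<0,\\
f_S=1,\quad f_D=\Theta, & 0\leq u<n,\\
f_D=f_S,\quad f_Y=f_{\bar Z}=f_W=0, & u\geq n.
\end{cases}
\end{equation}

The first lemma shows that the extrapolation removes the blur.

\begin{lemma}\label{lem:mean}
Put $F_S=1$. For admissible $\rho$ and $X\in\{Y,\bar Z,S\}$,
\[
\E m_X^*(\rho)=c_K\int F_X\,q\,\rho+O(T^{-2}).
\]
Also $\E m_W^*(1)=c_K+O(T^{-2})$.
\end{lemma}
\begin{proof}
Write $\phi=\phi_\rho$, $G=(f_S,f_D)$ and $\bS=(S,D)=\bS_L+\be$. Define $P\psi(w)=\E\psi(w+\bS)$, and define $P_L$ and $P_e$ in the same way from $\bS_L$ and $\be$. Then $P=P_eP_L$. These operators are contractions in the sup norm and commute with differentiation. Since $\E|\bS|+\E|\be|=O(n)$, we have $\|(I-P)\psi\|_\infty\leq Cn\|\nabla\psi\|_\infty$, and likewise for $P_e$.

By symmetry, $\E[X^{(j)}\phi(\bS^{(j)})]=j\,\E[X\,P^{j-1}\phi(\bS)]$. Thus $\E m_X^*(\rho)=\E[X\psi(\bS)]$, where
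\[
\psi=\sum_{j=1}^J(-1)^{j-1}\binom JjP^{j-1}\phi,\qquad P\psi=\phi-(I-P)^J\phi.
\]
As $k^{-\epsilon J}\leq T^{-3}$, Eq.~\ref{eq:deriv} gives
\begin{equation}\label{eq:rem}
\|(I-P)^J\phi\|_\infty+\|\nabla(I-P)^J\phi\|_\infty+\|(I-P_e)^JP_L\psi\|_\infty=O(n^JT^{-3}).
\end{equation}
We treat the three components of $X$ in turn.

Before the truncation, $\bS$ is $\mathcal W$-measurable and $\E[U\psi(\bS)]=0$. Since $\psi$ is bounded and Lipschitz, this expectation is $O(e^{-cn})$ after the truncation.

Next, $\E[e_X\psi(\bS)]=\E[e_XP_L\psi(\be)]$ by independence. Apply the identity $I=\sum_{i<J}(I-P_e)^iP_e+(I-P_e)^J$ to $P_L\psi$. By Eq.~\ref{eq:rem},
\[
P_L\psi=\sum_{i=0}^{J-1}(I-P_e)^i\phi+O(n^JT^{-3})
\]
uniformly. Since $\phi$ vanishes for $|w_1|\leq K/2$,
\[
\E|e_XP_e^i\phi(\be)|\leq Cn\Pr\big(|e_S^{(i+1)}|>K/2\big)^{1/2}.
\]
This is smaller than any power of $T$, because $e_S$ has all moments. Hence $\E[e_X\psi(\bS)]=O(T^{-2})$.

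Finally, Eqs.~\ref{eq:mecke2} and \ref{eq:rem} give
\begin{align*}
\E[X_L\psi(\bS)]&=\iint xf_X(u)\{P\psi(xG(u))-P\psi(0)\}\nu(\dx x)\dx u\\
&=\iint xf_X(u)\phi(xG(u))\nu(\dx x)\dx u+O(T^{-2}),
\end{align*}
where we used $\iint x^2|f_X||G|\,\dx\nu\,\dx u=O(n)$. An admissible $\rho$ vanishes at $0$ and $1$. By Eq.~\ref{eq:regions}, the last integral is then $c_K\int_0^1f_X(u)\rho(\Theta(u))\dx u=c_K\int F_Xq\rho$. For $X=W$ and $\rho\equiv1$, it is $c_K\int g=c_K$.
\end{proof}

The second lemma shows that residuals stay small in extreme windows.

\begin{lemma}\label{lem:tail}
Fix $j\leq J$. Put $A=\{|S^{(j)}|>K/2\}$ and $\theta=D^{(j)}/S^{(j)}$. Then $\Pr(A)\preceq k^{-\tau}$ and $\E[(W^{(j)})^2\one_A]\preceq k^{2-\tau}$. For $X\in\{Y,\bar Z\}$,
\[
\E\Big[\big(X^{(j)}-S^{(j)}F_X(\theta)\big)^2\one_A\one\{0\leq\theta\leq\Theta(1)\}\Big]\preceq k^{-\tau}.
\]
\end{lemma}
\begin{proof}
Let $X\in\{Y,\bar Z,W\}$ and write $\bX=(X^{(j)},S^{(j)},D^{(j)})=\bX_L+\mathbf r$. The vector $\bX_L$ is a compensated Poisson sum. Its L\'evy measure $\Pi$ is the image of $j\,\dx u\,\nu(\dx x)$ under $(u,x)\mapsto x(f_X,f_S,f_D)(u)$. We have
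\[
\E|\bX_L|^2=O(n),\qquad\Pi(|y|>k)\preceq k^{-\tau},\qquad\int_{|y|>k}|y|^2\Pi(\dx y)\preceq k^{2-\tau}.
\]
Let $A'$ be the event that some point $y$ of the sum has $|y|>k$. Then $\Pr(A')\preceq k^{-\tau}$.

Outside $A'$, the vector $\bX_L$ equals the compensated sum of the points with $|y|\leq k$, minus $\int_{|y|>k}y\,\Pi(\dx y)$. By Eq.~\ref{eq:kunita}, every $L_p$ norm of this expression is $O(nk)$. Therefore $\Pr(A\setminus A')=O((nk/K)^p)$ for every $p$. This probability is smaller than any power of $T$, and by H\"older's inequality so is $\E[|\bX|^2\one_{A\setminus A'}]$. The first claim follows, and for the other two it suffices to work on $A'$.

We have $\E[|\mathbf r|^2\one_{A'}]\preceq k^{-\tau}$. For the terms $e_X$, $e_S$ and $e_D$, this follows by independence. For $U$, it follows from H\"older's inequality with a high moment. By Eq.~\ref{eq:mecke},
\[
\E[|\bX_L|^2\one_{A'}]\leq\int_{|y|>k}\E|\bX_L+y|^2\Pi(\dx y)\preceq k^{2-\tau},
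\]
which proves the second claim.

Now let $X\in\{Y,\bar Z\}$. By Eq.~\ref{eq:regions}, $\Pi$ is carried by the cone
\[
\mathcal C=\{x(f_X(u),1,\Theta(u)):x\in\R,\ u\geq0\}.
\]
Indeed, shocks with $u<0$ lie on the line indexed by $u=0$, and shocks with $u\geq n$ lie on the line indexed by $u=n$. Using Eq.~\ref{eq:mecke} again,
\[
\E[\operatorname{dist}(\bX_L,\mathcal C)^2\one_{A'}]\leq\E\sum_{|y|>k}|\bX_L-y|^2=\Pi(|y|>k)\,\E|\bX_L|^2\preceq k^{-\tau}.
\]
Hence $\E[\operatorname{dist}(\bX,\mathcal C)^2\one_{A'}]\preceq k^{-\tau}$.

It remains to bound the residual by this distance. The function $f_X$ is bounded, and it is Lipschitz on $[0,2]$. For $v\in[0,1]$ and $u\geq0$, Assumption~\ref{as:resp} therefore gives
\[
|f_X(u)-f_X(v)|\leq C\min(|u-v|,1)\leq C|\Theta(u)-\Theta(v)|.
\]
Suppose that $\theta=\Theta(v)$ and $\bX=x(f_X(u),1,\Theta(u))+(d_1,d_2,d_3)$. The equation $D^{(j)}=S^{(j)}\Theta(v)$ reads $x(\Theta(u)-\Theta(v))=d_2\Theta(v)-d_3$. Consequently,
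\[
|X^{(j)}-S^{(j)}f_X(v)|\leq|x||f_X(u)-f_X(v)|+|d_1|+C|d_2|\leq C|d|.
\]
Taking the infimum over $(x,u)$ finishes the proof.
\end{proof}

The third lemma bounds the criterion at the true parameter.

\begin{lemma}\label{lem:crit}
There is an event $\Omega$ such that $\Pr(\Omega^c)\preceq k^{-2\gamma}$ and $\E[\mathcal Q(\Theta,h,\beta)\one_\Omega]\preceq k^{-2\gamma}$.
\end{lemma}
\begin{proof}
Only bins with $l<k\Theta(1)$ occur. Recall that $T\asymp k^{2\gamma+\tau+1}$, and that each starred statistic is an average of $M$ i.i.d.\ terms.

By Lemmas~\ref{lem:mean} and \ref{lem:tail},
\begin{equation}\label{eq:chat}
\E(m_W^*(1)/c_K-1)^2\preceq k^\tau/T.
\end{equation}
By Lemma~\ref{lem:mean}, the smallest eigenvalue of $\E m_S^*(\omega_l\bp_l\bp_l^\top)$ is at least $3c\,c_K/k$ for some $c>0$. The terms of this average are bounded and have variance $\preceq k^{-\tau}$. By Bernstein's inequality, a deviation of $c\,c_K/k$ in operator norm has probability at most $Ce^{-z}$, where $k\leq k^{2\gamma-1}\asymp Tk^{-\tau-2}\preceq z$. For small $\epsilon$, this gives $z\geq\sqrt k/C$.

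Let $\Omega$ be the part of $\Omega_0$ on which $|\hat m_W(1)/c_K-1|\leq1/2$ and every matrix $\hat m_S(\omega_l\bp_l\bp_l^\top)$ has smallest eigenvalue at least $c\,c_K/k$. Then $\Pr(\Omega^c)\preceq k^\tau/T$. In the rest of the proof, the $O(T^{-2})$ errors from $\Omega_0$ and from Lemma~\ref{lem:mean} contribute $O(k^4c_K^{-2}T^{-4})\preceq k^{-2\gamma}$ in total, and we omit them.

\emph{The density.} Let $q_l^*=kc_K^{-1}\bp_l^\top\Gamma^{-1}m_S^*(\omega_l\bp_l)$. Its mean is the $\omega_l$-weighted polynomial projection of $q$, which is within $O(k^{-\gamma})$ of $q$ on $I_l$. The $\omega_l$ have disjoint supports. By Lemma~\ref{lem:tail}, the variances of the entries of $m_S^*(\omega_l\bp_l)$ therefore have a sum over $l$ that is $\preceq k^{-\tau}/T$. Hence
\[
\E\sum_l\int_{I_l}(q_l^*-q)^2\preceq k^{-2\gamma}+\frac{k}{c_K^2}\frac{k^{-\tau}}T\preceq k^{-2\gamma}+\frac{k^{\tau+1}}T.
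\]
By Eq.~\ref{eq:chat}, the same bound holds for $\hat q_l$ on $\Omega$.

\emph{The regressions.} Let $\pi_l$ be the Taylor polynomial of $F_X$ of degree $\lceil\gamma\rceil$ at the left end of $I_l$. On $I_l$, we have $|F_X-\pi_l|\leq Ck^{-\gamma-1}$ and $|F_X'-\pi_l'|\leq Ck^{-\gamma}$. Since $\pi_l$ is a linear combination of the entries of $\bp_l$ with bounded coefficients,
\[
\hat F_{X,l}-\pi_l=\bp_l^\top\big[\hat m_S(\omega_l\bp_l\bp_l^\top)\big]^{-1}\xi_l,\qquad\xi_l=\hat m_X(\omega_l\bp_l)-\hat m_S(\omega_l\bp_l\pi_l).
\]
By Lemma~\ref{lem:mean}, the starred version of $\xi_l$ has mean $O(c_Kk^{-\gamma-2})$. Its terms are fixed linear combinations, over $j\leq J$, of
\[
\chi(S^{(j)}/K)\Big\{\frac{X^{(j)}-S^{(j)}F_X(\theta)}{S^{(j)}}+F_X(\theta)-\pi_l(\theta)\Big\}(\omega_l\bp_l)(\theta).
\]
By the disjoint supports and Lemma~\ref{lem:tail}, the sum of the variances over $l$ is $\preceq k^{-\tau-2}/T$. On $\Omega$, we have $\int_{I_l}(\hat F_{X,l}'-\pi_l')^2\leq Ck^3c_K^{-2}|\xi_l|^2$. Therefore
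\[
\E\Big[\one_\Omega\sum_l\int_{I_l}(\hat F_{X,l}'-F_X')^2\Big]\preceq k^{-2\gamma}+\frac{k^3}{c_K^2}\Big(c_K^2k^{-2\gamma-3}+\frac{k^{-\tau-2}}T\Big)\preceq k^{-2\gamma}+\frac{k^{\tau+1}}T.
\]
The lemma follows because $k^{\tau+1}/T\asymp k^{-2\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\delta=\mathcal Q(\Theta,h,\beta)^{1/2}+k^{-\gamma}$. We show that $\|\hat\beta-\beta\|\leq C\delta$. Since the loss is bounded, Lemma~\ref{lem:crit} then gives $\E\|\hat\beta-\beta\|^2\preceq k^{-2\gamma}$, which is the theorem. For the same reason, we may assume that $\delta$ is smaller than a fixed constant.

Let $(\tilde\Theta,\tilde h,\hat\beta)$ be the minimizer, and put $\theta_0=\min(\Theta(1),\tilde\Theta(1))\geq1/C_0$. The criterion is at most $\delta^2$ at both triples. The bins common to the two sums cover $[0,\theta_0-1/k]$. On this interval, $q-\tilde q$ and $F_X'-\tilde F_X'$ therefore have $L_2$ norms at most $2\delta$.

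These differences are bounded in $C^\gamma[0,\theta_0]$. On $[\theta_0-2/k,\theta_0]$, each is within $O(k^{-\gamma})$ of a polynomial of bounded degree. The $L_2$ norms of such a polynomial on the two halves of an interval are comparable. Hence the differences have $L_2[0,\theta_0]$ norms at most $C\delta$.

Integrating $q-\tilde q$ gives $|\Theta^{-1}-\tilde\Theta^{-1}|\leq C\delta$ on $[0,\theta_0]$. One of the two inverses equals $1$ at $\theta_0$, so
\[
u_0=\min\big(\Theta^{-1}(\theta_0),\tilde\Theta^{-1}(\theta_0)\big)\geq1-C\delta.
\]
Since $\Theta$ is Lipschitz, we also have $|\Theta-\tilde\Theta|\leq C\delta$ on $[0,u_0]$. Now $f_X'=(F_X'/q)\circ\Theta$, and $F_X'/q$ is Lipschitz because $\gamma\geq1$. The same holds for the minimizer. A change of variables gives
\[
\|f_X'-\tilde f_X'\|_{L_2[0,u_0]}\leq C\delta,\qquad X\in\{Y,\bar Z\}.
\]
For $X=\bar Z$, this says that $\|h-\tilde h\|_{L_2[0,u_0]}\leq C\delta$.

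Put $b=\beta-\hat\beta$. Differentiating $b*h=f_Y-\tilde f_Y-\hat\beta*(h-\tilde h)$ on $[0,u_0]$ yields
\[
h(0)b+h'*b=f_Y'-\tilde f_Y'-\hat\beta(0)(h-\tilde h)-\hat\beta'*(h-\tilde h).
\]
The right side has $L_2[0,u_0]$ norm at most $C\delta$. The $i$th power of the Volterra operator $b\mapsto h'*b$ has norm at most $C_0^i/i!$, and $|h(0)|\geq1/C_0$. The Neumann series gives $\|b\|_{L_2[0,u_0]}\leq C\delta$. Lastly, $b$ is Lipschitz and $1-u_0\leq C\delta$. Comparing $b$ on $[u_0,1]$ with its values on $[2u_0-1,u_0]$ gives $\|b\|\leq C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct structural errors that are mean independent of the instrument and that cancel almost all of the effect of shocks smaller than $k$.

In this proof, $k=\lceil T^{1/(2\gamma+r+1)}\rceil$ and $m=\lceil r\rceil$. Fix a nonzero smooth function $B_0$ with compact support in $(0,1)$. For $v\in\{-1,1\}^k$ and a small $a\in(0,1]$, put
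\[
B_l(u)=k^{-\gamma-m-1}B_0(ku-l+1),\qquad B=a\sum_{l=1}^kv_lB_l,\qquad\beta_v=B^{(m+1)}.
\]
Then $\|\beta_v\|_{C^\gamma}\leq Ca$. Integrating by parts $m+1$ times,
\begin{equation}\label{eq:parts}
\beta_v*h=\sum_{i=1}^mh^{(m-i)}(0)B^{(i)}+\varrho_B,\qquad\varrho_B=h^{(m)}(0)B+B*h^{(m+1)},
\end{equation}
where the derivatives of $h$ are taken on $[0,\infty)$. By Young's inequality, $\|\varrho_B\|\leq C\|B\|$.

\emph{Step 1: a valid error.} A shock of size $x$ and age $u\in(0,1)$ at date $0$ adds $xG(u)$ to the sequence $W=(W_t)_{t\in\Z}$, where now $G(u)=(g(t+u))_{t\in\Z}$. The map $G:(0,1)\to\ell_2$ is smooth with bounded derivatives. Put $d(z)=G(u+z)-G(u)$ and, for $1\leq i\leq m$,
\[
H_i(u,x)=\frac{\partial^i}{\partial z^i}\exp\Big\{\frac{x\langle d(z),\eta\rangle}{\sigma^2}-\frac{x^2|d(z)|^2}{2\sigma^2}\Big\}\bigg|_{z=0}.
\]
At $z=0$, the first derivative of the exponent is linear in $x$, and the higher derivatives are at most quadratic. So $H_i$ is a polynomial in $x$ of degree at most $i$, with no constant term. Its coefficients are polynomials in the Gaussian variables $\langle G^{(j)}(u),\eta\rangle$. Thus, for each $p$,
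\begin{equation}\label{eq:score}
\|H_i(u,x)\|_p\leq C(|x|+|x|^m).
\end{equation}
Let $\varphi$ be a smooth compactly supported function of finitely many coordinates, and put $\Phi_x(u)=\E\varphi(W+xG(u))$. The Gaussian shift formula for $\eta$ gives
\begin{equation}\label{eq:shift}
\Phi_x^{(i)}(u)=\E[H_i(u,x)\varphi(W+xG(u))].
\end{equation}
Define
\[
\Lambda_i=(-1)^i\iint_{|x|\leq k}xB(u)H_i(u,x)\N(\dx u,\dx x)-\iint_{|x|\leq k}xB^{(i)}(u)\tilde\N(\dx u,\dx x).
\]
The first integral converges absolutely by Eq.~\ref{eq:score}. Apply Eqs.~\ref{eq:mecke} and \ref{eq:mecke2} conditionally on $\eta$, and then Eq.~\ref{eq:shift}. This gives
\[
\E[\Lambda_i\varphi(W)]=\int_{|x|\leq k}x\int_0^1\Big\{(-1)^iB\,\Phi_x^{(i)}-B^{(i)}\big(\Phi_x-\E\varphi(W)\big)\Big\}\dx u\,\nu(\dx x).
\]
The inner integral vanishes by integration by parts. Hence $\E[\Lambda_i|\mathcal W]=0$.

Let $\Delta_0=\sum_{i=1}^mh^{(m-i)}(0)\Lambda_i$, and let $\Delta_t$ be its shift to date $t$. Take i.i.d.\ standard normal $\zeta_t$, independent of $(L,\eta)$, and set $U_t=\Delta_t+\zeta_t$. Then $\E[U_t|\mathcal W]=0$.

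\emph{Step 2: the structures belong to the class.} For $|x|\leq k$, we have
\[
\|xB(u)H_i(u,x)\|_p\leq Ca(x/k)^2,\qquad|xB^{(i)}(u)|\leq Ca|x|/k.
\]
Split $\N$ into $\tilde\N$ and its intensity, and apply Eq.~\ref{eq:kunita} conditionally on $\eta$. With Minkowski's inequality, this gives $\|\Delta_t\|_p\leq aC(p,m)$, uniformly in $k$ and $v$.

The data are stationary functions of i.i.d.\ daily innovations, namely the shocks of the day, $\eta_t$ and $\zeta_t$. Suppose that some innovations at distance at least $n$ from $t$ are redrawn. The moving averages then change by $O(e^{-cn})$ in $L_1$. The variables $\langle G^{(j)}(u),\eta\rangle$ for date $t$ change by $O(e^{-\lambda n})$ in every $L_p$, so $\Delta_t$ changes by at most $aC(m)e^{-\lambda n}$ in $L_1$. For block $i$, redraw all innovations outside $[4ni-2n,4ni+2n)$, independently across $i$. This gives the coupling in Assumption~\ref{as:data} (ii).

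Choose $a=a(m)$ so small that $\|\beta_v\|_{C^\gamma}$, $aC(m)$ and $aC(m,m)$ are at most one. Then $\|\Delta_t\|_p\leq1$ for $p\leq m$, and $\|\Delta_t\|_p\leq\max_{m'<p}C(p,m')$ for $p>m$. Hence all these structures belong to $\mathcal P_0(\gamma,\mathbf C)$, for constants $\mathbf C$ that do not depend on $r$, $T$ or $v$.

\emph{Step 3: the structures are hard to distinguish.} By Eq.~\ref{eq:parts}, $Y_t=R_t(B)+\zeta_t$, where $R_t$ is the shift to date $t$ of
\begin{multline*}
R_0(B)=\iint x\varrho_B(u)\,\dx\tilde\N\\
+\sum_{i=1}^mh^{(m-i)}(0)\Big\{\iint_{|x|>k}xB^{(i)}(u)\,\dx\tilde\N+(-1)^i\iint_{|x|\leq k}xB(u)H_i(u,x)\,\dx\N\Big\}.
\end{multline*}
This is a function of $(L,\eta)$ that is linear in $B$. By Eq.~\ref{eq:score}, the second moment of the last integral is at most
\begin{multline*}
C\|B\|^2\Big\{\int_{|x|\leq k}(x^4+|x|^{2m+2})\dx\nu+\Big(\int_{|x|\leq k}(x^2+|x|^{m+1})\dx\nu\Big)^2\Big\}\\
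\leq C\|B\|^2\Big(1+\int_{|x|\leq k}|x|^{2m+2}\dx\nu\Big).
\end{multline*}
The inequality uses Cauchy--Schwarz and $\int x^2\dx\nu<\infty$. The finite $r$th moment gives
\[
\int_{|x|\leq k}|x|^{2m+2}\dx\nu\leq Ck^{2m+2-r},\qquad\int_{|x|>k}x^2\dx\nu\leq Ck^{2-r}.
\]
Since $\|B_l^{(i)}\|^2\leq Ck^{-2\gamma-3-2(m-i)}$ for $0\leq i\leq m$, we obtain
\[
\E R_0(B_l)^2\leq Ck^{-2\gamma-r-1}\leq C/T.
\]

Give the econometrician $(L,\eta,Y_1,\dots,Y_T)$, which determines all the permitted data. The law of $(L,\eta)$ does not depend on $v$. Given $(L,\eta)$, the $Y_t$ are independent normal variables with unit variance. If $v$ and $v'$ differ only in coordinate $l$, the Kullback--Leibler divergence between the two laws is therefore
\[
\tfrac T2\,\E R_0(2aB_l)^2\leq Ca^2.
\]
After reducing $a$, this is at most one. The functions $B_l^{(m+1)}$ have disjoint supports and squared norms $ck^{-2\gamma-1}$. Assouad's lemma \citep[Theorem 2.12]{tsy} states that, when neighbouring divergences are at most one, every estimator of $v$ makes at least $ck$ errors in expectation for some $v$. Hence
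\[
\mathcal R_T^{\rm cont}\geq ca^2k\cdot k^{-2\gamma-1}\geq c\,T^{-\frac{2\gamma}{2\gamma+r+1}}.
\]
The last assertion of the theorem follows by taking $r$ large.
\end{proof}

\end{document}
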